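# A Nearly Optimal Randomized Algorithm for Constrained Linear Inverse Problems with Sign-Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained Linear Inverse Problem (LIP), a norm $c$ on $\mathbb R^n$ is minimized subject to $\|x-\phi f\|_2\le\epsilon$. We assume that $c$ is invariant under sign changes of the coordinates, and that a bound $L$ on $\|\phi h\|_2$ over its unit ball is known. For a feasible problem with optimal value $c^*$, our randomized algorithm finds a point of cost at most $c^*$ and residual at most $\epsilon+\delta$. It uses $\tilde O(1+Lc^*/\delta)$ matrix-vector products and weighted entropy projections. At $\delta\approx\epsilon$, this is the square root of the Frank–Wolfe bound.

We also show that the rate is optimal over this class of norms, up to logarithms. For every $k$ and every $\epsilon\in(0,1]$, we construct a sign-invariant norm in dimension $\mathrm{poly}(k/\epsilon)$ and strictly feasible problems with $Lc^*\le3$, on which every randomized method has error $\Omega(1/k)$ after $k$ products. Thus the known $O(1/k^2)$ rates cannot be made dimension-free in terms of these parameters.

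**Keywords:** linear inverse problems, structured sparsity, min-max problems, oracle complexity.

## 1 Introduction

A structured signal can often be recovered from few noisy linear measurements by minimizing a norm that favors its structure (Chandrasekaran et al., 2012). Many of the norms used for vectors depend only on the magnitudes of the entries. Examples are $\ell_1$ in compressed sensing, $\ell_\infty$ in binary selection, and the overlapping group, hierarchical and submodular norms of structured sparsity (Bach et al., 2012). This article determines, up to logarithmic factors, how many applications of the measurement operator a randomized method needs in the worst case over all such norms.

### 1.1 Problem setup

For $x\in\mathbb R^m$, $\phi\in\mathbb R^{m\times n}$ and $\epsilon\ge0$, we study

$$c^*=\min\{c(f):\ \|x-\phi f\|\le\epsilon\}.\tag{1}$$

A *product* is one multiplication by $\phi$ or $\phi^\top$. A point $f$ is a *$\delta$-solution* if $c(f)\le c^*$ and $\|x-\phi f\|\le\epsilon+\delta$. The operator is measured by a number

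$$L\ge\max\{\|\phi h\|:\ c(h)\le1\}.\tag{2}$$

The maximum in (2) is the largest measurement of a single atom. It does not depend on the coordinates in which the signal is written.

**Main challenge.** Fast methods usually need a regularizer that is strongly convex in the norm $c$ and has small range on its unit ball. Already for $\ell_\infty$, the range must be of order $n$. Using Euclidean geometry instead replaces $Lc^*$ by $\|\phi\|\,\|f^*\|$, which can be polynomially larger in $n$.

### 1.2 Existing methods

*(i) Euclidean methods.* The algorithm of Chambolle and Pock (2011) converges as $O(1/k)$ and admits diagonal preconditioning (Pock and Chambolle, 2011). Sheriff, Redel and Mohajerin Esfahani (2025), whose work is our starting point, showed that a strictly feasible LIP has a smooth reformulation. This yields $O(1/k^2)$ for arbitrary atomic norms. Their constant involves the top eigenvalue of $\phi^\top\phi$ and Euclidean distances.

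*(ii) Frank–Wolfe.* On a ball of radius $R$, this method reduces the excess squared residual to $O(L^2R^2/k)$ (Jaggi, 2013). With a search over $R$, it finds a $\delta$-solution in $\tilde O\big(1+(Lc^*)^2/(\delta(\epsilon+\delta))\big)$ products. To our knowledge, this is the best published nearly dimension-free bound that covers all sign-invariant norms. For general smooth objectives on the cube, its $1/k$ rate is optimal up to logarithms (Guzmán and Nemirovski, 2015).

*(iii) Methods for particular geometries.* Mirror prox applies when a good regularizer exists (Nemirovski, 2004). Area convexity handles box-simplex games (Sherman, 2017; Jambulapati and Tian, 2023). Accelerated adaptive methods treat the balls associated with certain families of preconditioners (Kovalev, 2026). For $\ell_1$, rates faster than the classical ones are known (Karmarkar et al., 2026; Ouyang, 2026). None of these results covers a general sign-invariant norm.

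### 1.3 Contribution

**(a) One algorithm for all sign-invariant norms.** We find a $\delta$-solution with high probability in $\tilde O(1+Lc^*/\delta)$ products (Theorem 2.4). The norm is accessed through weighted entropy projections, and no regularizer has to be designed for it.

**(b) A constant that depends on the solution.** Outside logarithms, $Lc^*$ can be replaced by any known bound $G\ge\delta$ on $\max_\sigma\|\phi(\sigma\circ f^*)\|$. This maximum is no larger than the Euclidean constant of any diagonal preconditioner, even one chosen with knowledge of $f^*$.

**(c) A matching lower bound.** For some sign-invariant norms in polynomial dimension, no randomized method improves on $1/k$, even when the problem is strictly feasible with a large margin (Theorem 2.6). In Euclidean geometry, the $1/k$ barrier is classical for deterministic methods and noiseless equations (Nemirovski, 1992), but a fixed positive noise level removes it. Here it persists.

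Section 2 states the results and Section 3 describes the algorithm. The proofs are collected in Section 4. We have not optimized constants, and we report no experiments.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\circ$ the entrywise product, and $\sigma$ a vector of signs. Inequalities between vectors are entrywise. The letter $C$ denotes an absolute constant, and $\tilde O$ hides logarithms. For weights $w>0$, set

$$D_w(\zeta,z)=\sum_i w_i\,\mathrm{kl}(\zeta_i,z_i),\qquad \mathrm{kl}(a,b)=a\ln(a/b)-a+b .$$

## 2 The optimal rate for sign-invariant costs

**Assumption 2.1 (Cost function).** The function $c$ is a norm, and $c(\sigma\circ f)=c(f)$ for all $f$ and $\sigma$.

By convexity, such a norm is monotone: $|f|\le|f'|$ implies $c(f)\le c(f')$.

**Definition 2.2 (Sign radius).** For $f\in\mathbb R^n$, let $\Gamma_\phi(f)=\max_\sigma\|\phi(\sigma\circ f)\|$.

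Assumption 2.1 gives $\Gamma_\phi(f)\le Lc(f)$.

### 2.1 Upper bounds

**Theorem 2.3 (Residual on a ball).** Let Assumption 2.1 hold and let $L$ satisfy (2). Fix $R,G>0$, an integer $k\ge2$ and $p\in(0,1/2)$. Put $\ell=\ln\big(6nk\max\{1,LR/G\}^2\big)$. Algorithm 1 uses $k$ weighted entropy projections and $O(k\ln^2(nk/p))$ products, and returns $\bar f$ with $c(\bar f)\le R$. With probability at least $1-p$, every $f$ with $c(f)\le R$ satisfies

$$\|x-\phi\bar f\|\le\|x-\phi f\|+\frac{C\ell^2}{k}\Big(G+\frac{\Gamma_\phi(f)^2}{G}\Big).$$

**Theorem 2.4 (Complexity of the LIP).** Let Assumption 2.1 hold, let $L$ be known, and let (1) have a solution $f^*$. Fix $\delta>0$ and $p\in(0,1/2)$. Let $G\ge\max\{\delta,\Gamma_\phi(f^*)\}$ be given, where $G=\infty$ is allowed. With probability at least $1-p$, a $\delta$-solution is found after

$$O\Big(\Big(1+\frac{\min\{G,Lc^*\}}{\delta}\Big)\ln^5\frac{n(2+Lc^*/\delta)}{p}\Big)$$

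products and weighted entropy projections. The value $c^*$ need not be known.

**Remark 2.5 (Preconditioning and exact feasibility).** Every positive diagonal matrix $\Lambda$ satisfies $\Gamma_\phi(f)\le\|\phi\Lambda^{-1}\|\,\|\Lambda f\|$. This remains true after deleting the columns outside the support of $f$.

If exact feasibility is required and (1) is feasible at tolerance $\epsilon-\delta$, apply Theorem 2.4 at that tolerance. The output is feasible for (1), and its cost is at most the optimal value of the tighter problem.

### 2.2 Lower bound

**Theorem 2.6 (Strict feasibility does not improve the rate).** There is an absolute constant $\kappa>0$ with the following property. For every $k\ge1$ and $\epsilon\in(0,1]$, there exist dimensions $n,m\le(2k/\epsilon)^C$, a norm $c$ satisfying Assumption 2.1, and a vector $x$ with $\epsilon<\|x\|\le2$. For every randomized method that knows $c,x,\epsilon$ and makes at most $k$ products, some $\phi$ satisfies all of the following.

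1. The bound (2) holds with $L=3$, and $1/2\le c^*\le1$.
2. Some point of cost at most $2$ has residual at most $\epsilon/2$.
3. With probability at least $9/10$, the output $\hat f$ satisfies $c(\hat f)>c^*+\kappa/k$ or $\|x-\phi\hat f\|>\epsilon+\kappa/k$.

The method may perform unlimited computation between products.

**Remark 2.7 (The $1/k^2$ rate).** For $Lc^*$ of order one and $0<\epsilon\le1$, the theorems show that the optimal excess *squared* residual over this class is $\epsilon/k+1/k^2$, up to logarithms. There is no conflict with Sheriff et al. (2025), whose constant is Euclidean. Particular norms, such as $\ell_1$ and $\ell_2$, admit faster rates.

## 3 The Sign-Invariant Problem Solver (SIPS)

We first pass to nonnegative variables. Let $b_i=R/c(e_i)$ and $N=2n$, and define

$$Z=\{(z',z'')\ge0:\ c(b\circ(z'+z''))\le R\},\qquad A(z',z'')=\tfrac1G\,\phi\big(b\circ(z'-z'')\big).\tag{3}$$

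Replace $x$ by $x/G$. The algorithm minimizes $\|x-Az\|$ over $Z$, and its analysis uses only the following facts.

- The set $Z\subset[0,1]^N$ is compact and convex, and contains a strictly positive point.
- It is *down-closed*: $0\le\zeta\le z\in Z$ implies $\zeta\in Z$.
- The columns $a_i$ of $A$ satisfy $\|a_i\|\le K$, where $K=\max\{1,LR/G\}$.

The parameters are

$$\nu=\frac1{kNK^2},\quad \ell=\ln\frac3\nu,\quad \alpha=4400\,\ell,\quad J=\lceil\log_2k\rceil,\quad \beta_j=2^{-j}\ \ (0\le j\le J).$$

Let $q$ be the least odd integer with $q\ge\max\{3,\log_2N\}$, and let $S=\lceil24q+12\ln(k/p)\rceil$.

Each coordinate carries a value $z_i$, a weight $w_i$ and a counter $\rho_i$. Weights and counters change only through the following operation, which maintains $w_i\le\rho_i<2w_i$.

> **Register$(v)$.** For every $i$, set $\rho_i\leftarrow(\rho_i^2+\langle a_i,v\rangle^2)^{1/2}$. If now $\rho_i\ge2w_i$, *reset* coordinate $i$: set $w_i\leftarrow\rho_i$, and then $z_i\leftarrow\nu^4/w_i^2$.

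**Algorithm 1 (SIPS).**

*Initialize* $w_i=\rho_i=\nu$, $z_i=\nu^2$, $\lambda_0=\mu_0=\dots=\mu_J=0$ and $r_0=x$. For $t=1,\dots,k$:

1. **Primal step.** Denote the current $(z,w)$ by $(\hat z_t,w_t)$. Compute
$$z_t=\arg\min_{\zeta\in Z}\ D_{w_t}(\zeta,\hat z_t)-\langle A^\top\lambda_{t-1},\zeta\rangle .$$
Set $z\leftarrow z_t$ and $r_t=x-Az_t$.

2. **Dual step.** Compute
$$\lambda_t=\arg\max_{\|\lambda\|\le1}\ \langle\lambda,2r_t-r_{t-1}\rangle-\frac\alpha2\sum_j\beta_j\|\lambda-\mu_j\|^2 .$$
For each $j$, put $d_{j,t}=\lambda_t-\mu_j$, update $\mu_j\leftarrow\mu_j+\beta_jd_{j,t}$, and call Register$\big(4\sqrt{(J+1)\beta_j}\,d_{j,t}\big)$.

3. **Filter.** Repeat the following $S$ times. Let $I$ be the set of coordinates not yet reset in this round, and let $H=\sum_{i\in I}(z_i/w_i)a_ia_i^\top$. Draw a standard Gaussian vector $g$ and compute $v=H^{(q-1)/2}g$. If $v\ne0$, put $u=v/\|v\|$ and call Register$(\theta u)$, where $\theta\ge0$ is the largest number satisfying
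$$\theta^2\le\sum_{i\in I:\ \theta|\langle a_i,u\rangle|\ge2w_i}w_iz_i .\tag{4}$$

*Output* $\bar z=\frac1k\sum_tz_t$, which corresponds to $\bar f=b\circ(\bar z'-\bar z'')$.

Step 1 is the weighted entropy projection of Section 2, and we assume that it is computed exactly. Step 2 is a projection onto a Euclidean ball. The right side of (4) is bounded and nondecreasing in $\theta$, so the largest solution exists, and sorting finds it. A round takes $O(Sq+J)$ products. Apart from products and Step 1, it takes $\tilde O(N+m)$ arithmetic operations.

### 3.1 Control of the primal step

The anchors $\mu_j$ stabilize the dual iterates at every time scale. The weights can therefore dominate the entire dual trajectory, which limits the growth of each coordinate.

**Lemma 3.1 (Slow growth).** For all $t$ and $i$, we have $|\langle a_i,\lambda_{t-1}\rangle|\le w_{t,i}$ and

$$0<z_{t,i}\le\hat z_{t,i}\exp\big(\langle a_i,\lambda_{t-1}\rangle/w_{t,i}\big)\le e\,\hat z_{t,i}.$$

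The filter then keeps the curvature of the entropy above that of the squared residual, up to a logarithm.

**Lemma 3.2 (Local smoothness).** With probability at least $1-p$, all $t\le k$ and $y\in\mathbb R^N$ satisfy

$$\|Ay\|^2\le65\,\ell\sum_iw_{t,i}\,y_i^2/\hat z_{t,i}.\tag{5}$$

### 3.2 Cost of the weights

**Lemma 3.3 (Price of registration).** Let $V$ be the sum of $\|v\|^2$ over all registered vectors. Every $\zeta\in[0,1]^N$ satisfies

$$\langle\rho,\zeta\rangle\le1+\sqrt{\pi/2}\;\Gamma_A(\zeta)\sqrt V .$$

Call $w_iz_i$ the *mass* of coordinate $i$. By (4), the filter adds to $V$ no more than the mass that it removes. Its cost is therefore a square root of the removed mass, while the entropy potential decreases linearly in that mass. This leads to the following bound.

**Proposition 3.4 (Convergence of SIPS).** If (5) holds for all $t$, then every $\zeta\in Z$ satisfies

$$\|x-A\bar z\|\le\|x-A\zeta\|+C\ell^2\big(1+\Gamma_A(\zeta)^2\big)/k .$$

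**Remark 3.5 (Origin of the ingredients).** The extrapolation is that of Chambolle and Pock (2011). The counters come from AdaGrad (Duchi et al., 2011). Lemma 3.3 is the Gaussian argument behind the little Grothendieck inequality; Foster et al. (2017) relate such counters to random averages. Weighted entropies appear in multi-scale expert algorithms (Chen et al., 2021). Several proximal anchors are used by Karmarkar et al. (2026), and our maximal estimate is of Rademacher–Menshov type. The filter adapts techniques from robust statistics (Dong et al., 2019; Diakonikolas et al., 2022). What we add is the reset rule that ties these tools together.

## 4 Technical Proofs

### 4.1 Proofs for the solver

Let $T_t$ be the set of coordinates reset in round $t$, except that $T_0=T_k=\{1,\dots,N\}$ by convention. Put $z_0=z_{k+1}=0$, and define

$$M=\sum_{t=1}^k\sum_{i\in T_t}w_{t,i}z_{t,i},\qquad P=\sum_{t=1}^kD_{w_t}(z_t,\hat z_t),\qquad Y=\sum_{t,j}\beta_j\|d_{j,t}\|^2 .$$

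**Proof of Lemma 3.1.** Pair all dual vectors with a fixed $a_i$, so that they become scalars. Write $\mu_{j,t}$ for the anchor after round $t$, and let $Y_j=\sum_{s\le t}\beta_jd_{j,s}^2$. The difference $e_{j,t}=\mu_{j,t}-\mu_{j+1,t}$ satisfies

$$e_{j,t}=(1-\beta_j)e_{j,t-1}+\beta_j\,d_{j+1,t}/2 .$$

Convexity of the square gives $e_{j,t}^2\le e_{j,t-1}^2+\beta_{j+1}d_{j+1,t}^2$, so $e_{j,t}^2\le Y_{j+1}$. Since $t\beta_J\le1$, we also have $|\mu_{J,t}|=\beta_J|\sum_{s\le t}d_{J,s}|\le\sqrt{Y_J}$.

Now $\lambda_t=\mu_{0,t}=\sum_{j<J}e_{j,t}+\mu_{J,t}$. Once the vectors of round $t$ are registered, it follows that

$$|\lambda_t|\le2\sum_j\sqrt{Y_j}\le2\Big((J+1)\sum_jY_j\Big)^{1/2}\le\rho_i/2\le w_i .$$

This proves the first assertion.

The objective in Step 1 is separable and strictly convex. Its unconstrained minimizer has entries $\tilde z_i=\hat z_{t,i}\exp(\langle a_i,\lambda_{t-1}\rangle/w_{t,i})$. Because $Z$ is down-closed, $\min(z_t,\tilde z)$ is feasible, and it is at least as good as $z_t$. Hence $z_t\le\tilde z$. Finally, $z_t>0$ because the entropy has slope $-\infty$ at zero and $Z$ contains a positive point. ∎

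**Lemma 4.1 (Crude bounds).** The total mass never exceeds $3/\nu$. Moreover,

$$V\le M+16(J+1)Y\qquad\text{and}\qquad0\le\ln(w_i^2/\nu^4)\le6\ell .$$

**Proof.** A weight at least doubles at each reset. Initialization and resets therefore insert total mass at most $2N\nu^3\le2$. By Lemma 3.1,

$$w_{t,i}(z_{t,i}-\hat z_{t,i})\le|\langle a_i,\lambda_{t-1}\rangle|\,z_{t,i}\le K,$$

so the primal steps add mass at most $kNK\le1/\nu$. Both the current mass and $M$ are thus at most $3/\nu$.

Every coordinate counted in (4) is reset and leaves $I$. Hence the filter contributes at most $M$ to $V$. The dual steps contribute $16(J+1)Y$.

Since $Y\le8k$ and $J+1\le k$, we obtain $\nu^2\le w_i^2\le\nu^2+K^2V\le132/\nu^2$. This gives the last assertion. ∎

**Proof of Lemma 3.2.** *Effect of one repetition.* Let $I'$ and $H'$ be the set and the matrix after one repetition of the filter. Put $\xi_i=|\langle a_i,u\rangle|/w_i\le K/\nu$.

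Every $i\in I'$ has $\theta\xi_i<2$. If $\theta y<2$, maximality in (4) shows that $\{i\in I:\xi_i\ge y\}$ has mass less than $4/y^2$. Therefore

$$u^\top H'u=\sum_{i\in I'}w_iz_i\xi_i^2\le\int_0^{K/\nu}2y\min\Big\{\frac3\nu,\frac4{y^2}\Big\}dy=4+4\ln\frac{3K^2}{4\nu^3}\le16\ell .\tag{6}$$

*Decrease of a potential.* Let $\Phi=\operatorname{tr}H^q$, and suppose that $\Phi>(64\ell)^q$. The rank of $H$ is at most $N\le2^q$, so Hölder's inequality gives

$$\operatorname{tr}H^{q-1}\le2\Phi^{1-1/q}\le\Phi/(32\ell).$$

Put $\tau_i=(z_i/w_i)\,a_i^\top H^{q-1}a_i$, so that $\sum_{i\in I}\tau_i=\Phi$. We have $(z_i/w_i)\langle a_i,v\rangle^2=\tau_i\gamma_i^2$, where each $\gamma_i$ is standard normal. By (6),

$$\mathbb E\sum_{i\in I\setminus I'}\tau_i\gamma_i^2\ \ge\ \mathbb E\big[v^\top Hv-16\ell\|v\|^2\big]\ \ge\ \Phi/2 .$$

Cauchy–Schwarz and $\mathbb E\gamma_i^4=3$ then give $\mathbb E\sum_{I\setminus I'}\tau_i\ge\Phi/12$.

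If $y$ is a unit eigenvector of $H'$, then $y^\top H^{q-1}y\ge(y^\top Hy)^{q-1}\ge(y^\top H'y)^{q-1}$. Consequently,

$$\operatorname{tr}H'^q\le\operatorname{tr}(H^{q-1}H')=\Phi-\sum_{i\in I\setminus I'}\tau_i .$$

Thus $\Phi$ never increases, and it contracts by a factor $11/12$ in conditional expectation while it exceeds $(64\ell)^q$.

*Induction over rounds.* Inequality (5) says that $\sum_i(\hat z_{t,i}/w_{t,i})a_ia_i^\top$ has norm at most $65\ell$. Coordinates that were just initialized or reset have $z_i/w_i\le\nu$, so together they contribute at most $N\nu K^2\le1$. In particular, (5) holds for $t=1$.

Suppose that it holds in round $t$. By Lemma 3.1, the filter starts with $\Phi\le N(65e\ell)^q\le6^q(64\ell)^q$. By Markov's inequality, it ends with $\Phi>(64\ell)^q$ with probability at most $6^q(11/12)^S\le p/k$. Otherwise, the surviving coordinates contribute at most $64\ell$, and (5) holds in round $t+1$. A union bound completes the proof. ∎

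**Proof of Lemma 3.3.** Let $\xi=\sum_v\gamma_vv$, where the sum runs over the registered vectors and the $\gamma_v$ are fresh independent standard normals. Then $\rho_i\le\nu+\sqrt{\pi/2}\,\mathbb E|\langle a_i,\xi\rangle|$. Moreover,

$$\sum_i\zeta_i|\langle a_i,\xi\rangle|=\max_\sigma\langle A(\sigma\circ\zeta),\xi\rangle\le\Gamma_A(\zeta)\|\xi\| .$$

The claim follows from $N\nu\le1$ and $\mathbb E\|\xi\|\le\sqrt V$. ∎

**Proof of Proposition 3.4.** Write $\Gamma=\Gamma_A(\zeta)$ and $r=x-A\zeta$. Choose a unit vector $\lambda$ with $\langle\lambda,x-A\bar z\rangle=\|x-A\bar z\|$.

*Primal regret.* Optimality in Step 1 and the three-point identity give

$$\mathcal R_z:=\sum_t\langle A^\top\lambda_{t-1},\zeta-z_t\rangle\le\sum_t\big[D_{w_t}(\zeta,\hat z_t)-D_{w_t}(\zeta,z_t)\big]-P .$$

For each coordinate $i$, the sum telescopes between resets. Such a stretch has a constant weight $w$, starts at the value $\nu^4/w^2$, and ends at some $z_{t,i}$ with $i\in T_t$. We use $\zeta_i\le1$, Lemma 4.1, and

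$$\mathrm{kl}(a,b)=\mathrm{kl}(a,b/2)+b/2-a\ln2\ge b/2-a\ln2 .$$

The stretch then contributes at most $6\ell w\zeta_i+\nu^4/w-wz_{t,i}/2$. The weights of successive stretches at least double, so, with $\rho$ the final counters,

$$\mathcal R_z\le12\ell\langle\rho,\zeta\rangle+2-M/2-P .\tag{7}$$

*Dual regret.* Optimality in Step 2 gives

$$\langle\lambda-\lambda_t,2r_t-r_{t-1}\rangle\le\alpha\sum_j\beta_j\langle d_{j,t},\lambda-\lambda_t\rangle .$$

Expanding the anchor update yields

$$2\beta_j\langle d_{j,t},\lambda-\lambda_t\rangle=\|\lambda-\mu_{j,t-1}\|^2-\|\lambda-\mu_{j,t}\|^2-(2\beta_j-\beta_j^2)\|d_{j,t}\|^2 .$$

Hence

$$\mathcal R_\lambda:=\sum_t\langle\lambda-\lambda_t,2r_t-r_{t-1}\rangle\le\frac\alpha2(J+1-Y).\tag{8}$$

*Movement of the residual.* For $1\le t\le k$,

$$z_t-z_{t-1}=(z_t-\hat z_t)+\hat z_t\circ\mathbf 1_{T_{t-1}}-z_{t-1}\circ\mathbf 1_{T_{t-1}} .$$

Combine (5) with $z_t\le e\hat z_t$ and $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$. This gives

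$$\|A(z_t-\hat z_t)\|^2\le130e\ell\,D_{w_t}(z_t,\hat z_t),\qquad\|A(z_t\circ\mathbf 1_{T_t})\|^2\le65e\ell\sum_{i\in T_t}w_{t,i}z_{t,i}.$$

The middle term of the decomposition has entries at most $\nu^2$, so its image under $A$ has norm at most $NK\nu^2\le1/k$. Since also $z_k=z_k\circ\mathbf 1_{T_k}$, we obtain

$$E:=\sum_{t=1}^{k+1}\|A(z_t-z_{t-1})\|^2\le1100\,\ell\,(P+M)+3 .\tag{9}$$

*Combination.* Put $Q_t=\langle\lambda_t-\lambda,r_t\rangle$. Direct expansion gives

$$\begin{aligned}\langle\lambda,r_t\rangle={}&\langle\lambda_{t-1},r\rangle+\langle A^\top\lambda_{t-1},\zeta-z_t\rangle+\langle\lambda-\lambda_t,2r_t-r_{t-1}\rangle\\&+\langle\lambda_t-\lambda_{t-1},r_t-r_{t-1}\rangle+Q_t-Q_{t-1},\end{aligned}$$

and

$$Q_k-Q_0=\langle\lambda_k,r\rangle+\langle\lambda_k,A\zeta\rangle+\langle\lambda-\lambda_k,Az_k\rangle .$$

Sum over $t$, using $\lambda_0=0$ and $\lambda_t-\lambda_{t-1}=d_{0,t}$. By Cauchy–Schwarz,

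$$k\big(\|x-A\bar z\|-\|r\|\big)\le\Gamma+\mathcal R_z+\mathcal R_\lambda+\sqrt{(Y+4)E}.$$

By (9), the square root is at most

$$\frac\alpha4(Y+4)+\frac E\alpha\le\frac\alpha4Y+\alpha+\frac{P+M}4+1 .$$

Insert (7), (8), and Lemmas 3.3 and 4.1. The resulting upper bound is

$$\Gamma+\frac\alpha2(J+3)+12\ell+3+\Big[16\ell\Gamma\sqrt M-\frac M4\Big]+\Big[64\ell\Gamma\sqrt{(J+1)Y}-\frac{\alpha Y}4\Big].$$

The two brackets are at most $256\ell^2\Gamma^2$ and $\ell(J+1)\Gamma^2$. Since $J+1\le2\ell$, the proposition follows. ∎

### 4.2 Proofs for the upper bounds

**Proof of Theorem 2.3.** Monotonicity of $c$ shows that (3) has the three properties listed in Section 3, and that $c(\bar f)\le R$. Given $f$ with $c(f)\le R$, let $\zeta$ consist of the positive and negative parts of $(f_i/b_i)_i$. Then $\zeta\in Z$, $A\zeta=\phi f/G$ and $\Gamma_A(\zeta)=\Gamma_\phi(f)/G$. Apply Lemma 3.2 and Proposition 3.4, and multiply by $G$. ∎

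**Proof of Theorem 2.4.** We search over the radius, as in level-set methods (Aravkin et al., 2019). To test $R$, apply Theorem 2.3 with scale $G_R=\min\{G,LR\}$ and the least $k\ge2$ such that $2C\ell^2G_R/k\le\delta/2$. Accept if the residual is at most $\epsilon+\delta/2$. Give the $i$-th test failure probability $p/(2i^2)$, and suppose that no test fails.

If $R\ge c^*$, then $\Gamma_\phi(f^*)\le G_R$, so the test accepts. Every rejected radius is therefore smaller than $c^*$.

Start at $R=\delta/L$ and double until a test accepts. Let $R_+$ be the accepted radius, and let $R_-$ be the last rejected radius, or zero if there is none. Bisect until $R_+-R_-\le\delta/(2L)$. Multiply the point accepted at $R_+$ by $R_-/R_+$. Its cost becomes at most $R_-\le c^*$, and its residual grows by at most $\delta/2$.

Let $\mathcal L$ be the logarithm in the statement. All tested radii are at most $\max\{\delta/L,2c^*\}$. There are $O(\mathcal L)$ tests. Each has $O\big((1+\min\{G,Lc^*\}/\delta)\mathcal L^2\big)$ rounds, and each round uses $O(\mathcal L^2)$ products. ∎

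### 4.3 Proof of the lower bound

The atoms will be the paths of a tree, in the spirit of the tree space of James (1974). A code fits the tree into polynomial dimension, and Gaussian noise conceals its deep levels.

Put $D=k+2$, $\eta=\min\{\epsilon/4,10^{-5}/D\}$ and $\epsilon_0=\epsilon-2\eta$. Let $s$ be the least power of $2^{20}$ exceeding $(D/\eta)^{C_0}$. The absolute constant $C_0$ is chosen large enough for all the estimates below. Put $d=s^{0.8}$.

**Step 1: the code.** A *path* is a tuple $\omega=(\omega_1,\dots,\omega_D)$ with $\omega_t\in\mathbb F_2^{s^{0.85}}$. For each $t\le D$ and $i\le s$ we choose two *symbols*:

- a bit $b_{t,i}(\omega)\in\mathbb F_2$, which depends on $\omega_1,\dots,\omega_t$;
- a hash $h_{t,i}(\omega)\in\mathbb F_2^{2\log_2s}$, which depends on $\omega_1,\dots,\omega_{t-1}$, with $h_{1,i}=0$.

We require two properties.

**(A)** If two paths first differ at level $t$, then their level-$t$ bits differ in at least $s/4$ positions. At each later level, their hashes agree in at most $s^{0.9}$ positions.

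**(B)** Fix $\omega_1,\dots,\omega_{t-1}$ and draw $\omega_t$ uniformly. Then any $2d+1$ of the symbols $b_{t,i}$ and $h_{t+1,i}$ are independent and uniform. For $t=D$, only the bits are included.

Choose the symbols as independent, uniformly random linear maps. A union bound over differences of paths shows that (A) fails with probability at most

$$2^{Ds^{0.85}}\big(e^{-s/8}+Ds^{-s^{0.9}}\big).$$

Property (B) fails only if a nontrivial linear combination of the coordinates of some $2d+1$ symbols does not depend on $\omega_t$. This has probability at most $D(2s^3)^{2d+1}2^{-s^{0.85}}$. The two bounds sum to less than one, so we may fix a code satisfying both properties.

**Step 2: the instance.** The coordinates of $\mathbb R^n$ form $D$ blocks. Block $t$ is indexed by triples $(i,h,b)$, with only $h=0$ allowed when $t=1$. Thus $n\le2Ds^3$.

Let $f_\omega$ be the $0/1$ vector that equals one at $(i,h_{t,i}(\omega),b_{t,i}(\omega))$ in block $t$, for all $t$ and $i$. By (B), these vectors cover every coordinate. The convex hull of all $\sigma\circ f_\omega$ is therefore the unit ball of a sign-invariant norm $c$.

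Draw a hidden path $\omega$ uniformly. In block $t$, let

$$W_t=\{(i,h_{t,i}(\omega),1+b_{t,i}(\omega)):\ i\le s\},\qquad\psi_t=\mathbf 1_{W_t}/s .$$

Also let $\psi_0=\mathbf 1/(Ds)\in\mathbb R^n$. Independently, draw $u_t\sim\mathcal N(0,I_s/s)$ and standard Gaussian matrices $\Xi_t$ with $s$ rows. With $\tau=s^{-1.1}$, and with $f^t$ denoting block $t$ of $f$, define

$$\phi f=\Big(\langle\psi_0,f\rangle,\ \big(u_t\langle\psi_t,f\rangle+\tau\,\Xi_tf^t\big)_{t\le D}\Big),\qquad x=(1+\epsilon_0,0).$$

Let $\mathcal E$ be the event that $1/2\le\|u_t\|\le2$ for all $t$, and that $\|(\tau\Xi_tf^t)_t\|\le\eta\,c(f)$ for all $f$. A block of a signed atom is one of at most $(4s^2)^s$ vectors of norm $\sqrt s$. Gaussian concentration and a union bound give $\|\Xi_tf^t\|\le3s\sqrt{\ln(4s^2)}$ for all of them, except with probability $D(4s^2)^{-s}$. Hence $\mathbb P(\mathcal E)\ge0.99$.

For $t\ge1$ we have $\langle\psi_t,f_\omega\rangle=0$. If $\omega'\ne\omega$, then by (A) the number $\langle\psi_t,f_{\omega'}\rangle$ is zero before the first difference, lies in $[1/4,1]$ at that level, and lies in $[0,s^{-0.1}]$ afterwards. On $\mathcal E$, every signed atom therefore has an image of norm at most

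$$\sqrt{1+4(1+Ds^{-0.2})}+\eta\le3 .$$

On the same event, $f_\omega$ has residual at most $\epsilon_0+\eta<\epsilon$, and $(1+\epsilon_0)f_\omega$ has residual at most $2\eta\le\epsilon/2$. Every feasible $f$ satisfies $c(f)\ge\langle\psi_0,f\rangle\ge1-2\eta$. This proves assertions 1 and 2 on $\mathcal E$.

**Step 3: a good point reveals the path.** Suppose that $c(f)\le1$. Then $f\le F:=\sum_{\omega'}\pi_{\omega'}f_{\omega'}$ for a probability vector $\pi$, which we select as a function of $f$. We claim that on $\mathcal E$,

$$\pi_\omega\le\tfrac12\quad\Longrightarrow\quad\|x-\phi f\|\ge\epsilon+\frac1{4000D}.\tag{10}$$

Put $\Delta=1-\langle\psi_0,f\rangle=\langle\psi_0,F-f\rangle\ge0$. We have $\sum_{t\ge1}\langle\psi_t,F\rangle\ge1/8$ and $\sum_{t\ge1}\psi_t\le D\psi_0$. Hence

$$\sum_{t\ge1}\langle\psi_t,f\rangle+D\Delta\ge\tfrac18 .$$

So either $\Delta\ge1/(16D)$ or $\sum_{t\ge1}\langle\psi_t,f\rangle^2\ge1/(256D)$. In both cases, since $\epsilon_0\le1$,

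$$\|x-\phi f\|\ge\Big((\epsilon_0+\Delta)^2+\tfrac14\sum_{t\ge1}\langle\psi_t,f\rangle^2\Big)^{1/2}-\eta\ \ge\ \epsilon_0+\frac1{3072D}-\eta .$$

The choice of $\eta$ gives (10).

**Step 4: two auxiliary oracles.** Fix the method's random seed. Since $\psi_0$ is known, a product amounts to one right query or one left query in every block. By Gram–Schmidt, we may assume that the right queries in each block are orthonormal, and likewise the left queries. A redundant query is replaced by any new direction.

We use the Gaussian conditioning familiar from matrix-vector lower bounds (Simchowitz et al., 2018; Braverman et al., 2020).Condition on $\omega$, the $u_t$ and the past answers. The compression of $\Xi_t$ to the orthogonal complements of the earlier left and right queries is still standard Gaussian. The answer to a new right query is therefore known on the span of the earlier left queries, and has fresh noise on its complement. The same holds with the two sides exchanged.

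By projecting its answers, we can thus simulate the method from the *noisy oracle*. In block $t$, this oracle answers a right query $f$ and a left query $y$ with

$$u_t\langle\psi_t,f\rangle+\tau g\qquad\text{and}\qquad\langle u_t,y\rangle\psi_t+\tau g,$$

respectively. Here $g$ is a fresh standard Gaussian vector each time.

The *masked oracle* differs in one respect. If the $j$-th query is a right query, the blocks $t>j$ return only $\tau g$.

**Step 5: the posterior under the masked oracle.** Fix $j\le k+1$. Let $\mathcal F_j$ be generated by:

- the first $j-1$ answers;
- the variables $(\omega_t,u_t)$ for $t<j$;
- the numbers $\gamma=\sqrt s\,\langle u_t,y\rangle$ for the left queries made so far in blocks $t\ge j$.

We claim that on an $\mathcal F_j$-measurable event $\mathcal G_j$ of probability at least $1-1/s$,

$$\mathbb P\big(h_{t,i}(\omega)=h\mid\mathcal F_j\big)\le2/s^2\qquad\text{for all }t>j,\ i\text{ and }h .\tag{11}$$

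For $t\ge j$, the process has so far used $u_t$ only through the numbers $\gamma$. The left queries are orthonormal, so each new $\gamma$ is standard normal and independent of the past and of $\omega$. A left answer divided by $\tau$ has the form $o=\gamma s^{-0.4}\mathbf 1_{W_t}+g$.

Since $|W_t|=s$ for every path, Bayes' rule shows that the posterior of $(\omega_j,\dots,\omega_D)$ is proportional to $e^U$, where

$$U=\sum_{t\ge j}\sum_{a\in W_t}X_a,\qquad X_a=s^{-0.4}\sum_{\text{left queries}}\gamma\,o_a .$$

Let $\mathcal G_j$ be the event that all $|X_a|\le s^{-0.3}$. It occurs whenever the polynomially many Gaussian scalars involved are at most $s^{0.01}$ in absolute value. Its probability is therefore at least $1-1/s$.

On $\mathcal G_j$, every assignment of the symbols gives $|U|\le Ds^{0.7}\le d/100$, whether or not it comes from a path. The degree-$d$ Taylor polynomial $\mathcal T$ of the exponential therefore satisfies

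$$0.9\,e^U\le\mathcal T(U)\le1.1\,e^U .$$

Given $\omega_1,\dots,\omega_{j-1}$, the level-$j$ hashes are constants. Applying (B) level by level shows that any $2d+1$ of the other symbols in $U$ are independent and uniform under the prior.

Each summand of $U$ involves at most two symbols. Hence the prior expectations of $\mathcal T(U)$ and of $\mathcal T(U)\mathbf 1\{h_{t,i}=h\}$ are the same as for fully independent symbols.

For fully independent symbols, the tilt $e^U$ factorizes over the pairs $(t,i)$. It then gives the event $h_{t,i}=h$ probability at most $e^{2s^{-0.3}}/s^2$. Passing through $\mathcal T$ loses at most a factor $(11/9)^2$. This proves (11).

**Step 6: removing the mask.** Let $f$ be the unit right query in a block $t>j$ at step $j$. Since $\langle\psi_t,f\rangle^2\le s^{-1}\sum_{a\in W_t}f_a^2$, inequality (11) gives

$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\langle\psi_t,f\rangle^2\big]\le2s^{-3}$$

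under the masked oracle.

Given the hidden variables and a common history, the answers of the two oracles in this block have total variation distance at most $\min\{1,\|u_t\|\,|\langle\psi_t,f\rangle|/\tau\}$. Couple the two processes step by step, with the same hidden variables, and use $\mathbb P(\|u_t\|>2)\le1/s$. They separate with probability at most

$$kD\big(2/s+3s^{-0.4}\big)\le0.01 .$$

Let $\hat f$ be the output. Put $f=\hat f/\max\{1,c(\hat f)\}$, and take $\pi$ from Step 3. Under the masked oracle, $\pi$ is $\mathcal F_{k+1}$-measurable. By (11) with $t=D$, every path has posterior probability at most $2/s^2$ on $\mathcal G_{k+1}$. Therefore

$$\mathbb P(\pi_\omega>1/2)\le1/s+4/s^2\le0.01 .$$

For the true operator, $\mathcal E$ and the conclusion of (10) thus hold together with probability at least $0.97$.

Take $\kappa=2\cdot10^{-5}$. On $\mathcal E$, if $c(\hat f)\le c^*+\kappa/k$ and $\hat f$ has residual at most $\epsilon+\kappa/k$, then $f$ has residual at most $\epsilon+4\kappa/k$. Since $D\le3k$, this contradicts the conclusion of (10). Averaging over the seed gives an operator $\phi$ in $\mathcal E$ for which assertion 3 holds. This proves Theorem 2.6. ∎

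**Remark 4.2 (Down-closedness cannot be dropped).** Take $\epsilon=1/k$, and require the output to lie in the convex hull of the vectors $f_{\omega'}$. Then $\Delta=0$ in Step 3, and the residual is at least $1/(16\sqrt D)-\eta$ with probability at least $9/10$. Yet $f_\omega$ has residual at most $1/k$ and sign radius at most $3$. So no algorithm achieves the guarantee of Theorem 2.3 on arbitrary convex subsets of a sign-invariant ball.
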